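# Hebbian learning in a gated neural circuit converges on every realizable task when the noise does not exceed the weight range

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhu, Paschalidis, and Hasselmo showed that a Hebbian algorithm trains a gated neural circuit on one association task with four stimuli and four contexts. We extend their theorem to every task the circuit can represent, including the recognition of regular languages. Convergence is almost sure for all initial weights and all stepsizes $\alpha\in(0,1]$, provided the noise range does not exceed the weight range. We also determine convergence times for zero initial weights, unit noise, and integer $1/\alpha$. A fixed finite realizable task with one correct response per input takes $\exp(\Theta(1/\alpha))$ expected iterations, subject to a nondegeneracy condition if there are two hidden neurons. For a fixed number of hidden neurons and small $\alpha$, the $d\times d$ version of the original task takes $\exp(\Theta(d/\alpha))$. With two hidden neurons and $\alpha=1$, it takes only $\Theta(d^2)$.**

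## I. Introduction

An animal often has to respond to the same stimulus differently in different situations, an ability associated with the prefrontal cortex [1]. The feedback available for learning such a rule is limited. The animal finds out whether its response was right, but not which internal representation it should have used.

Hasselmo and Stern [2] modeled rule learning by a circuit in which neurons gate the spread of activity. Zhu, Paschalidis, and Hasselmo [3] analyzed a version of this circuit trained by Long-Term Potentiation (LTP) after correct responses and Long-Term Depression (LTD) after errors. Their main result [3, Theorem 12] is convergence on the task of [4], which has four stimuli, four contexts, and two responses. The proof depends on the structure of that task and gives no rate. Speed and generalization are examined there by simulation.

Guarantees are also known for related rules. Dabagia, Papadimitriou, and Vempala [5] show that Hebbian assemblies can learn any finite automaton, but the states and transitions are presented during training. Duffy, Bordenave, and Leith [6] give a decentralized rule that almost surely solves any satisfiable constraint problem. There, every variable learns in every round whether all of its constraints hold. In [3], the hidden states are never supplied and each trial yields one bit. For $\alpha=1$, the rule resembles the win-stay/lose-randomize dynamics studied for signaling games by Barrett and Zollman [7].

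We prove that, for noise no larger than the weight range, the algorithm of [3] converges *if and only if* the circuit can represent the task (Theorem 10). The alphabet, input lengths, responses, and sampling distribution are arbitrary, and for finite tasks we bound the expected time explicitly. The key step completes a state that LTD can no longer change to a solution. It adapts the autarky principle of Monien and Speckenmeyer [8], by which a partial assignment satisfying every clause it touches can be combined with any satisfying assignment.

We then give matching upper and lower bounds on the time, for zero initial weights, unit noise, and integer $1/\alpha$. They concern the stepsize for nondegenerate finite tasks with unique responses (Theorem 13), and the stepsize and task size jointly for enlarged versions of the task in [3] (Theorem 17).

Section II describes the tasks, the circuit, and the algorithm. Section III proves the convergence theorem. Section IV treats speed and generalization, and Section V concludes.

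## II. Notation and Problem Setup

Vectors and matrices are boldfaced, and $W(k,j)$ is the $(k,j)$ element of $\mathbf W$. We write $[n]=\{1,\ldots,n\}$. The circuit has $n$ input neurons and $m\ge2$ hidden neurons. The index $t$ counts steps within one input, and $r$ counts iterations of the algorithm.

### A. Learning task

An *input* is a nonempty string $\mathbf j=(j_1,\ldots,j_\ell)$ of symbols in $[n]$. A *task* is a finite or countable set of inputs, each with a positive probability and a set $\mathcal R(\mathbf j)\subseteq[m]$ of correct final neurons. For a finite task, $L$ is the largest input length and $p$ is the smallest input probability. When there are two responses $X$ and $Y$, they are signaled by neurons $m-1$ and $m$.

For even $d$, the task $\mathcal P_d$ has $d$ stimuli $s$ and $d$ contexts $c$, so $n=2d$. These carry signs $\sigma_s,\sigma_c\in\{-1,1\}$, and half of the stimuli have each sign. The $d^2$ inputs $(s,c)$ are equally likely. The correct response is $X$ if $\sigma_s\sigma_c=1$ and $Y$ otherwise. The task of [3] is $\mathcal P_4$, with signs $(1,1,-1,-1)$ for stimuli A–D and $(1,-1,-1,1)$ for contexts 1–4.

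### B. Neural circuit model

The circuit has weight matrices $\mathbf W_1,\ldots,\mathbf W_m\in[0,1]^{m\times n}$. Starting from $i_0=1$, the neuron that spikes at step $t$ is

$$i_t=\arg\max_{k\in[m]}\{W_{i_{t-1}}(k,j_t)+\omega_{t,k}\},\qquad t=1,\ldots,\ell, \tag{1}$$

where the $\omega_{t,k}$ are independent and uniform on $[0,U)$.

We call $g=(i,j)$ a *column*, with *elements* $w_g(k)=W_i(k,j)$. There are $N=mn$ columns. A *decision path* is an input together with a sequence $(i_1,\ldots,i_\ell)$. At step $t$ it *uses* the column $(i_{t-1},j_t)$ and the element $i_t$ of that column. It is *correct* if $i_\ell\in\mathcal R(\mathbf j)$.

### C. Learning algorithm

Algorithm 1 is the algorithm of [3], with the loop over two steps extended to the length of the input.

**Algorithm 1** Hebbian learning with stepsize $\alpha$.

> **repeat**
> 1. Draw an input and generate a decision path by (1).
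> 2. If the path is correct, add $\alpha$ to each element it uses, once per use (LTP).
> 3. Otherwise, subtract $\alpha$ from all elements of each column it uses, once per use (LTD).
> 4. Project every element onto $[0,1]$.

## III. Main Results

We work under the following assumption throughout.

**Assumption 1** *The inputs are drawn from the task distribution independently of each other and of the noise, and $\alpha,U\in(0,1]$.*

Theorem 12 of [3] concerns $\mathcal P_4$, $U=1$, $\alpha<1$, and zero initial weights. Extensions to smaller noise and other initial weights are stated for that task in [3, Remark 13].

Every weight generated by Algorithm 1 lies in the finite set

$$\mathcal V=\{v+a\alpha:\ v\text{ is }0,\ 1,\text{ or an initial weight},\ a\in\mathbb Z\}\cap[0,1].$$

Thus $\mathbf W=(\mathbf W_1,\ldots,\mathbf W_m)$ is a Markov chain on the finite set $\mathcal W=\mathcal V^{mN}$.

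**Definition 2** *The* margin *of element $k$ in column $g$ is*

$$\mu_g(k)=1-\frac{\max_l w_g(l)-w_g(k)}{U}.$$

*The element is* possible *if its margin is positive, and* greedy *if its margin is 1. A path is possible (greedy) if all the elements it uses are.*

Let $\gamma$ be the smallest positive margin occurring in $\mathcal W$. For zero initial weights and integers $1/\alpha$ and $U/\alpha$, we have $\gamma=\alpha/U$. Put

$$M=\lceil1/\alpha\rceil,\qquad J=\lceil(1-U)/\alpha\rceil,\qquad \zeta=\gamma^{J+1}e^{-U/\alpha},$$

and, for a finite task, $\rho=p\,m^{-L}$.

**Lemma 3** *An element of margin $\mu\le0$ is never selected. An element of margin $\mu>0$ is selected with probability at least $\mu^m/m$ when its column is used.*

*Proof:* If $\mu\le0$, then $w_g(k)+\omega_k<\max_l w_g(l)$. If $\mu>0$, neuron $k$ wins whenever $\omega_l<\omega_k-(1-\mu)U$ for all $l\ne k$. This event has probability $\int_0^\mu y^{m-1}dy$. ■

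**Lemma 4** *An LTD update does not decrease any margin. An LTP update along a possible path creates no new possible element.*

*Proof:* LTD applies a map $y\mapsto\max(y-a,0)$ to a whole column. This map is nondecreasing and does not increase distances. LTP raises only possible elements and does not lower the maximum of any column. ■

**Definition 5 ([3])** *A state is* sub-optimal *if every possible path is correct. It is* optimal *if, in addition, no possible path changes it. It is* LTD-invariant *if every possible incorrect path uses only zero columns.*

Let $T$ be the number of iterations until the state is optimal. The chain never leaves an optimal state.

**Lemma 6** *From a sub-optimal state, the chain remains sub-optimal and almost surely reaches an optimal state. For a finite task, this takes at most $mNM\rho^{-1}\gamma^{-mL}$ iterations in expectation.*

*Proof:* By Lemma 4, the state stays sub-optimal and only LTP occurs. Each change raises some element by at least $\alpha$ or up to 1, so there are at most $mNM$ changes. Until the state is optimal, some possible path changes it. By Lemma 3 this path has positive probability, which is at least $\rho\gamma^{mL}$ for a finite task. ■

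**Lemma 7** *From every state, an LTD-invariant state is accessible in at most $NM$ iterations. For a finite task, the required sequence of paths has probability at least $(\rho^M\zeta^{mL})^N$.*

*Proof:* If the state is not LTD-invariant, choose a possible incorrect path that uses a nonzero column, and repeat it $M$ times. It remains possible by Lemma 4, and afterwards all its columns are zero. LTD preserves zero columns, so at most $N$ such rounds are needed.

It remains to bound the probability of a round. After $r<M$ repetitions, all weights in the columns of the path are at most $1-r\alpha$. The margins along the path are always at least $\gamma$. For $r=J+i$ with $i\ge1$, they are also at least $1-(1-r\alpha)/U\ge i\alpha/U$. Since $I!\,(\alpha/U)^I\ge e^{-U/\alpha}$ for every integer $I\ge0$, the product over the round of the smallest margin on the path is at least $\zeta$. By Lemma 3, the round has probability at least

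$$\rho^M\zeta^{mL}. \tag{2}$$

■

**Definition 8** *A* routing table *is a map $\delta:[m]\times[n]\to[m]$. The $\delta$-path of an input is given by $i_t=\delta(i_{t-1},j_t)$. The table* solves *the task if all $\delta$-paths are correct. The task is* realizable *if some table solves it.*

The next lemma is the central step.

**Lemma 9** *Suppose the task is realizable and $\mathbf W$ is LTD-invariant. Then a sequence of at most $NM$ correct greedy paths leads from $\mathbf W$ to a sub-optimal state.*

*Proof:* Let $\delta^*$ solve the task, and define

$$\delta(g)=\begin{cases}\delta^*(g),&\text{if column }g\text{ is zero in }\mathbf W,\\ \text{a greedy element of }g,&\text{otherwise.}\end{cases}$$

All $\delta$-paths are greedy, because every element of a zero column is greedy. A $\delta$-path that uses only zero columns is a $\delta^*$-path, so it is correct. A $\delta$-path that uses a nonzero column is correct by LTD-invariance. Hence $\delta$ solves the task.

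Let $\mathcal G$ be the set of columns used by $\delta$-paths. Choose at most $N$ such paths covering $\mathcal G$, and follow each $M$ times. Only the elements $w_g(\delta(g))$ increase, so the paths remain greedy. In the resulting state $\mathbf W^+$, each column $g\in\mathcal G$ that was zero in $\mathbf W$ is a unit vector. Since $U\le1$, its only possible element is $\delta(g)$.

Suppose an incorrect path is possible in $\mathbf W^+$. By Lemma 4 it was possible in $\mathbf W$, so all its columns were zero in $\mathbf W$. If it agrees with the $\delta$-path of its input before step $t$, then its column at step $t$ belongs to $\mathcal G$, and so it also agrees at step $t$. By induction it is a $\delta$-path. This contradicts the fact that $\delta$ solves the task. ■

We can now characterize the tasks that the algorithm learns.

**Theorem 10** *Let Assumption 1 hold, and fix any task and any initial weights in $[0,1]$.*

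1) *If the task is realizable, Algorithm 1 almost surely reaches an optimal state, and $P(T>r)$ decays geometrically in $r$. Otherwise, no state is even sub-optimal.*
2) *If the task is finite and realizable, then*

$$E[T]\le(m+2)NM\,\rho^{-2NM}\,\zeta^{-mLN}. \tag{3}$$

*Proof:* Choosing a greedy element in every column of a sub-optimal state gives a table that solves the task. Thus realizability is necessary.

For a realizable task, Lemmas 7, 9, and 6 show that an optimal state is accessible from every state. As $\mathcal W$ is finite, there are $r_0$ and $\beta>0$ such that, from any state, absorption occurs within $r_0$ iterations with probability at least $\beta$. Hence $P(T>r)\le(1-\beta)^{\lfloor r/r_0\rfloor}$.

For a finite task, each greedy path has probability at least $\rho$. By Lemmas 7 and 9, each block of $2NM$ iterations ends in a sub-optimal state with conditional probability at least $\rho^{2NM}\zeta^{mLN}$. The expected time to reach such a state is therefore at most $2NM\rho^{-2NM}\zeta^{-mLN}$. Adding the bound of Lemma 6 and using $\zeta\le\gamma\le1$ gives (3). ■

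**Corollary 11** *Let the inputs be any set of stimulus-context pairs, each with one correct neuron. Join two stimuli by an edge if they require different responses in some common context. Algorithm 1 almost surely reaches an optimal state if and only if this graph is $m$-colorable.*

*Proof:* If $\delta$ solves the task, then $s\mapsto\delta(1,s)$ is a proper coloring. Conversely, route each stimulus to its color under a proper coloring. All stimuli of color $h$ that occur with context $c$ require the same response, which we take as $\delta(h,c)$. ■

**Remark 12** *The condition $U\le1$ is necessary. If $U>1$, every path is possible in every state, so errors never cease unless all paths are correct. Also, the argument of [3], which returns to the zero state, does not extend to general tasks. Suppose the only inputs are A1 and B2, a correct path for A1 is saturated, and all other weights are zero. This state is not sub-optimal, yet the zero state is not accessible from it.*

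## IV. Convergence Speed and Generalization

We now treat analytically the questions that [3] explores by simulation. In Sections IV-A and IV-B, the initial weights are zero. We will use the fact that

$$P(T\le r)\le br\ \text{ for all integers }r\ge0\quad\Longrightarrow\quad E[T]\ge\int_0^{1/b}(1-by)\,dy=\frac1{2b}. \tag{4}$$

### A. Dependence on the stepsize

**Theorem 13** *Fix $m$ and a finite realizable task with one correct neuron per input. If $m=2$, assume also that all inputs have length at least two, and that each final symbol ends two inputs with different responses. There are constants $C_1,C_2>0$, depending only on $m$ and the task, such that from the zero state*

$$E[T]\ge C_1e^{C_1U/\alpha}.$$

*If $U=1$ and $1/\alpha$ is an integer, then also $E[T]\le e^{C_2/\alpha}$. In that case $\log E[T]=\Theta(1/\alpha)$ as $\alpha\to0$.*

*Proof:* For $U=1$ and $\alpha=1/M$, we have $\zeta=e^{-M}/M\ge e^{-2M}$. The upper bound follows from (3).

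For the lower bound, disregard columns that no path uses. In one iteration, let $\nu_g$ and $\nu_{g,k}$ count the uses of column $g$ and of its element $k$, and let $I$ indicate a correct response. Before projection, $w_g(k)$ changes by $\alpha\xi_{g,k}$, where

$$\xi_{g,k}=\nu_g(2I-1)-(\nu_g-\nu_{g,k})I.$$

In the zero state, the spikes are independent and uniform. The count $\nu_g$ is determined by the input and the spikes before the last. Given these, $I=1$ with probability $1/m$. Therefore

$$E[\xi_{g,k}]=-(1-2/m)E[\nu_g]-E[(\nu_g-\nu_{g,k})I].$$

This is negative for $m\ge3$. For $m=2$, it is negative if some correct path uses $g$ with the neuron $k'\ne k$, and such a path exists. Indeed, if some path uses $g$ at a nonfinal step, select $k'$ there and the correct neuron at the end. Otherwise $g=(i,j)$ with $j$ a final symbol. Then take an input ending in $j$ with response $k'$, and set $i_{\ell-1}=i$ and $i_\ell=k'$.

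Since $|\xi_{g,k}|\le L$, there is $\theta>0$ such that $E[e^{\theta\xi_{g,k}}]<1$ for all $g,k$ in the zero state. The law of the path depends only on $\mathbf W/U$, and does so continuously. Hence, for some $\varepsilon\in(0,1)$, these inequalities persist while all weights are at most $\varepsilon U$. Neither $\theta$ nor $\varepsilon$ depends on $\alpha$ or $U$.

Let $\tau$ be the first time some weight exceeds $\varepsilon U$. Before $\tau$ every path is possible, so $T\ge\tau\ge1$. An updated weight is at most $\max(0,w_g(k)+\alpha\xi_{g,k})$. Thus, before $\tau$, the function $V=\sum_{g,k}e^{\theta w_g(k)/\alpha}$ has expected increment at most $mN$. Stopping at $\min(r,\tau)$ gives, for $r\ge1$,

$$e^{\theta\varepsilon U/\alpha}P(\tau\le r)\le mN(r+1)\le2mNr.$$

Now apply (4). ■

### B. Dependence on the size of the task

In this subsection the task is $\mathcal P_d$, the noise range is $U=1$, and $\alpha=1/M$. Constants, including those in $O(\cdot)$, depend only on $m$. Only the *stimulus columns* $(1,s)$ and the *context columns* $(h,c)$ are ever used.

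**Lemma 14** *There are $C_3>0$ and $M_0$ such that $E[T]\ge e^{C_3dM}$ for all even $d$ and all $M\ge M_0$.*

*Proof:* Let $\varepsilon=1/(100m^2)$, and call an element *high* if it exceeds $\varepsilon$. Divide the elements into $m+m^2$ families of size $d$: the family $\{W_1(h,s)\}_s$ for each $h$, and the family $\{W_h(k,c)\}_c$ for each $(h,k)$. Let $\tau$ be the first time some family has more than $\varepsilon d$ high members. We compare each family, up to time $\tau$, with a birth-death system.

By Lemma 3, a column without high elements selects each neuron with probability at least $1/m-\varepsilon$, and hence at most $1/m+m\varepsilon$. Before $\tau$, at most $m\varepsilon d$ stimulus columns contain a high element. The same holds for the context columns of each $h$. Consequently, the following averages lie between $a_-=1/m-3m\varepsilon$ and $a_+=1/m+3m\varepsilon$:

- the probability that $(1,s)$ selects a given $h$, averaged over the stimuli of one sign;
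- the probability that $(h,c)$ selects a prescribed neuron $k_c$, averaged over $c$.

In particular, the error probability before $\tau$ is at least $1-a_+>0$, so $T\ge\tau$.

An element of value $z/M$ is selected with probability at most

$$q(z)=1-\tfrac12(1-z/M)^2,$$

because it loses whenever the noise of one fixed competitor exceeds its own by more than $z/M$. Thus, before $\tau$, a stimulus element rises with probability at most $a_+q(z)/d$. If $z>0$, it falls with probability at least $(1-a_+)/d\ge a_-/d$. In a given context, each neuron is the correct response for at most one stimulus sign. So for a context element the corresponding bounds are $a_+q(z)/(2d)$ and $a_-/(2d)$.

Fix a family, and let $\mathbf z_r\in\{0,\ldots,M\}^d$ be $M$ times its weights. Put $\lambda=a_+/a_-=103/97$. Put $a=a_-$ for a stimulus family and $a=a_-/2$ for a context family. Let $Q$ be the transition kernel that picks a coordinate uniformly and then

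- raises its value $z<M$ by one with probability $a\lambda q(z)$;
- lowers its value $z>0$ by one with probability $a$.

Since $a(1+\lambda)\le2/m\le1$, the one-coordinate kernel is stochastically monotone. Hence $Q$ preserves coordinatewise nondecreasing functions. It has the stationary law $\pi^{\otimes d}$, where $\pi(z+1)=\lambda q(z)\pi(z)$.

An iteration changes at most one member of the family, and by one unit. So for nondecreasing $F\ge0$, the conditional mean of $F(\mathbf z_{r+1})$ is at most $QF(\mathbf z_r)$ on $\{\tau>r\}$. Induction gives

$$E[F(\mathbf z_r)1_{\{\tau\ge r\}}]\le Q^rF(\mathbf 0)\le E_{\pi^{\otimes d}}[Q^rF]=E_{\pi^{\otimes d}}[F]. \tag{5}$$

The terms $(1-y/M)^2$, $0\le y<M$, decrease and have average at least $1/3$. Therefore

$$\pi(z)\le\prod_{y<z}\lambda q(y)\le e^{z(\log\lambda-1/6)}\le e^{-z/10}.$$

Under $\pi$, a coordinate is thus high with probability at most $11e^{-\varepsilon M/10}$. Let $F$ indicate that more than $\varepsilon d$ coordinates are high. For $M\ge M_0$, with $M_0$ independent of $d$, the right side of (5) is at most

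$$2^d(11e^{-\varepsilon M/10})^{\varepsilon d}\le e^{-\varepsilon^2dM/20}.$$

Summing over the families gives $P(\tau=r)\le(m+m^2)e^{-\varepsilon^2dM/20}$. The claim follows from (4) after enlarging $M_0$. ■

Applied to $\mathcal P_d$, the bound (3) has exponent $O(dM\log d)$. We remove the logarithm by allowing the inputs to arrive in many different orders.

**Lemma 15** *There is $C_4$ such that $E[T]\le e^{C_4dM}$ for all even $d$ and all $M\ge1$.*

*Proof:* The bound in Lemma 6 is polynomial in $d$ and $M$. It therefore suffices to reach an optimal state, from any state that is not sub-optimal, in $O(dM)$ iterations with probability $e^{-O(dM)}$. Call a stimulus *cleared* if its column is zero, and a context *cleared* if all its $m$ columns are zero. Each greedy path has probability at least $\rho=(dm)^{-2}$.

*Step 1.* Repeat a possible incorrect path $M$ times. This clears a stimulus $s_0$. Take a stimulus $s_1$ of the opposite sign, a context $c$, and a greedy path for $(s_1,c)$, with spikes $(h,k)$. If that path is correct, the same spikes form an incorrect greedy path for $(s_0,c)$, and $M$ repetitions of the latter make column $(h,c)$ zero. In either case $(s_1,c)$ now has an incorrect greedy path, and $M$ repetitions clear $s_1$. By (2), this step has probability at least $(dm)^{-6M}e^{-4mM}$.

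*Step 2.* For $\kappa\le d/2$, a *$\kappa$-sweep* presents $b$ given stimuli, or $b$ given contexts, once each in any order, where $\kappa\le b\le4\kappa$. Each is paired with any of at least $\kappa$ admissible partners, and a prescribed greedy path is followed. As $b!\ge(\kappa/4)^b$, a sweep has probability at least

$$b!\,(\kappa\rho)^b\ge\left(\frac{\kappa}{2dm}\right)^{8\kappa}. \tag{6}$$

Suppose $\kappa$ stimuli of each sign are cleared, and choose $2\kappa$ contexts. A greedy neuron of a column $(h,c)$ is incorrect for at least one stimulus sign. Any cleared stimulus of that sign can be routed greedily through $h$. Thus $M$ sweeps for each $h$ clear the chosen contexts.

Every stimulus has an incorrect greedy path with every cleared context. So $M$ further sweeps clear $\min(2\kappa,d/2)$ stimuli of each sign. We run these stages with $\kappa$ equal to the successive powers of two below $d/2$, and finally with $\kappa=d/2$. The state is then zero.

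*Step 3.* Take a solving table that routes the positive stimuli to neuron 1 and the negative stimuli to neuron 2. Along its paths, perform $M$ sweeps over all stimuli and, for each stimulus sign, $M$ sweeps over all contexts. These are $(d/2)$-sweeps. They turn every column used by these paths into a unit vector, so the resulting state is optimal.

The values of $\kappa$ satisfy $\sum\kappa=O(d)$ and $\sum\kappa\log(2dm/\kappa)=O(d)$, and each is used in $O(M)$ sweeps. By (6), the three steps have the required length and probability. ■

The stepsize $\alpha=1$, at the boundary of the range considered in [3], behaves very differently. The reason is a conserved mean, as in the voter model [9].

**Lemma 16** *If $m=2$ and $\alpha=1$, then $4d^2\le E[T]\le700d^2$.*

*Proof:* Label neurons 1 and 2 by $1$ and $-1$. Give the selection of $h$ by column $(1,s)$ the score $a=h\sigma_s$. Give the selection of $k$ by column $(h,c)$ the score $b=kh\sigma_c$. The response is correct exactly when $a=b$.

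Each of the $D=3d$ columns in use is zero or a unit vector. Its expected score $x_g$ is accordingly $0$ or $\pm1$. An iteration sets $x_g=(a+b)/2$ in both columns used. Hence $\Phi=\sum_gx_g$ changes by the sum of the two successively centered scores. It is therefore a martingale, with increments at most 2 in absolute value. Its conditional variance is the expected number of zero columns used. This lies in $[u,2]$, where $u$ is the probability of using a zero column.

Let $\bar x$ and $\bar y$ be the averages of $x_g$ over the stimulus and context columns, and let $\eta$ be the error probability. Given $(s,h)$, the mean of $hb$ depends only on $h$ and has the form $y_0+h\bar y$. Since $E[\sigma_s]=0$,

$$1-2\eta=E[ab]=E[\sigma_s(y_0+h\bar y)]=\bar x\bar y.$$

Moreover, $|\Phi|=d|\bar x+2\bar y|\ge D\bar x\bar y$. With $B=D+1-|\Phi|$, we obtain

$$\eta\ge\frac{B-1}{2D}. \tag{7}$$

A state with $B=1$ is optimal, so by (7), $T$ is the first time that $|\Phi|=D$. Optional stopping gives $D^2\le2E[T]$, which implies the lower bound.

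For the upper bound, define $G$ on $[-D,D]$ by $G(0)=G'(0)=0$ and $G''(y)=1/(D+1-|y|)$. Then $0\le G\le D$. Between consecutive values of $\Phi$ we have $G''\ge1/(B+2)\ge1/(3B)$. By Taylor's formula, $G(\Phi)$ has expected increment at least $u/(6B)$, so

$$E\sum_{r<T}\frac{u_r}{B_r}\le6D. \tag{8}$$

Let $v$ be the probability of using two nonzero columns with opposite scores, so that $\eta\le u+v$. Let $Z$ count the zero columns among the $D$ in use, so that $0\le Z/B\le1$. An iteration with two opposite nonzero columns increases $Z/B$ by $2/B$. An iteration that uses a zero column and leads to $(Z^+,B^+)$ changes it by

$$\frac{Z^+-Z}{B}+\frac{Z^+}{B^+}\cdot\frac{B-B^+}{B}\ge-\frac4B.$$

Other iterations change nothing. With (8), this gives $2E\sum_{r<T}v_r/B_r\le1+24D$. Hence $E\sum_{r<T}\eta_r/B_r\le19D$. By (7), each term of this sum is at least $1/(4D)$, so $E[T]\le76D^2\le700d^2$. ■

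The three lemmas together prove the following result.

**Theorem 17** *Consider $\mathcal P_d$ with $U=1$ and zero initial weights. For each $m\ge2$ there are $C_3,C_4,M_0>0$ such that, for all even $d$ and all integers $1/\alpha\ge M_0$,*

$$e^{C_3d/\alpha}\le E[T]\le e^{C_4d/\alpha}.$$

*If $m=2$ and $\alpha=1$, then $E[T]=\Theta(d^2)$.*

### C. Generalization

The generalization experiment in [3] withholds the inputs A1, C2, D3, and B4. It falls outside the convergence theorem of [3], which requires every input to be sampled. Theorem 10 covers it.

**Corollary 18** *Train on the other twelve inputs of the task in [3]. If $m=2$, the limit state almost surely answers all sixteen inputs correctly. If $m\ge3$ and the initial weights are zero, this fails with positive probability.*

*Proof:* By Theorem 10, the limit is optimal for the training task. Any two stimuli share a training context, so stimuli of opposite signs cannot share a possible neuron. For $m=2$, it follows that A and B always select one neuron, and C and D the other. Each withheld input then uses the same context column as a training input with the same response, namely B1, D2, C3, or A4.

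For $m\ge3$, take a solving table that routes A to neuron 3, B to neuron 1, and C and D to neuron 2. Following each of its training paths $M$ times from the zero state has positive probability and produces an optimal state. In that state, the context column used by A1 is still zero. ■

Finitely many training inputs can also determine the behavior on infinitely many. The proof combines Theorem 10 with the standard dimension argument for the equivalence of probabilistic automata [10].

**Corollary 19** *Let a language be accepted by a deterministic finite automaton with at most $m$ states. Present each string followed by an end marker, with response $X$ for strings in the language and $Y$ for the others. If the training task includes all strings of length at most $2m-1$, then Algorithm 1 almost surely reaches a state that answers every string correctly.*

*Proof:* The task is realizable: use the transitions of the automaton, with start state 1, and let the marker send each state to its response. So the algorithm reaches an optimal state.

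In that state, let $\mathbf v(\mathbf j)\in\mathbb R^{2m}$ consist of the distribution of the spiking neuron after the string $\mathbf j$ and the indicator of the automaton's state after $\mathbf j$. Appending a symbol acts linearly on this vector. The spans of $\{\mathbf v(\mathbf j):|\mathbf j|\le\ell\}$ therefore start at dimension one and remain constant once two consecutive spans agree. Thus the span for $\ell=2m-1$ contains every $\mathbf v(\mathbf j)$.

The distribution of the neuron selected at the marker, minus the indicator of the correct neuron, is linear in $\mathbf v(\mathbf j)$. It vanishes on the training strings, and hence on all strings. ■

## V. Conclusion

When the noise does not exceed the weight range, the Hebbian algorithm of [3] learns exactly the tasks that its circuit can represent. From zero weights, with unit noise and integer $1/\alpha$, small stepsizes make the $d\times d$ association task take $\exp(\Theta(d/\alpha))$ expected iterations. A unit stepsize with two hidden neurons reduces this to $\Theta(d^2)$. We have not determined the behavior at intermediate stepsizes, and for $U<1$ our upper and lower bounds do not match.

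## References

[1] E. K. Miller and J. D. Cohen, "An integrative theory of prefrontal cortex function," *Annual Review of Neuroscience*, vol. 24, pp. 167–202, 2001.

[2] M. E. Hasselmo and C. E. Stern, "A network model of behavioural performance in a rule learning task," *Phil. Trans. R. Soc. B*, vol. 373, p. 20170275, 2018.

[3] H. Zhu, I. Ch. Paschalidis, and M. E. Hasselmo, "A Hebbian learning algorithm for training a neural circuit to perform context-dependent associations of stimuli," in *Proc. American Control Conference*, 2019.

[4] F. Raudies, E. A. Zilli, and M. E. Hasselmo, "Deep belief networks learn context dependent behavior," *PLoS ONE*, vol. 9, no. 3, 2014.

[5] M. Dabagia, C. H. Papadimitriou, and S. S. Vempala, "Computation with sequences of assemblies in a model of the brain," arXiv:2306.03812.

[6] K. R. Duffy, C. Bordenave, and D. J. Leith, "Decentralized constraint satisfaction," *IEEE/ACM Transactions on Networking*, vol. 21, no. 4, 2013.

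[7] J. Barrett and K. J. S. Zollman, "The role of forgetting in the evolution and learning of language," *Journal of Experimental and Theoretical Artificial Intelligence*, vol. 21, no. 4, 2009.

[8] B. Monien and E. Speckenmeyer, "Solving satisfiability in less than $2^n$ steps," *Discrete Applied Mathematics*, vol. 10, pp. 287–295, 1985.

[9] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Annals of Probability*, vol. 3, pp. 643–663, 1975.

[10] W.-G. Tzeng, "A polynomial-time algorithm for the equivalence of probabilistic automata," *SIAM Journal on Computing*, vol. 21, pp. 216–227, 1992.
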